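# Learning regularized spectral clustering from one dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

The similarity used by spectral clustering can be learned from examples, and Bach and Jordan observed that a single labelled dataset is often enough. We prove a distribution-free guarantee of this kind. Suppose that a bounded kernel with a description of length $b$ is fitted to $P$ independent labelled points, and that the training graph has normalized cut Ncut and $(R+1)$-th normalized Laplacian eigenvalue $\gamma$. Consider new datasets from the same distribution, of any size above $(1+\varepsilon)P$. Spectral clustering into $R$ groups, preceded by a convex regularization step, has expected error on them of order $(\mathrm{Ncut}+(b+\log P)/(\varepsilon P))/\gamma$. The factor in front depends only on the degree ratio and class balance of the training graph, which may have bounded degree. The term $b/(P\gamma)$ cannot be improved for any algorithm that sees only the new similarity matrix. The proof rests on a general coupling: apart from $O(b/\varepsilon)$ points on average, an overfitted training set is an almost uniform subsample of a fresh dataset.

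## 1 Introduction

Spectral clustering is only as good as the similarity it is given. Bach and Jordan [1] proposed to learn that similarity from datasets whose partitions are known, using a cost $J(W,e)$ that compares the leading eigenvectors of a similarity matrix $W$ with a partition $e$. They reported two facts that are hard to reconcile. The best similarities give sparse graphs with very small eigengaps, whose eigenvectors should be fragile. Yet training on one dataset already worked, even with many irrelevant features.

Existing theory does not account for this. Data-driven algorithm design [2] counts each dataset as one example, and so needs many datasets. Guarantees that transfer from a subsample to a larger instance are known for single linkage, center-based clustering and max-cut [3]. Consistency results for spectral clustering [4, 5] fix the kernel and bound an additive perturbation of order $P^{-1/2}$. Combined with a union bound over $e^b$ kernels, they call for $P\gtrsim b/\gamma^2$ even in dense graphs. The sharpest recent results give relative errors, on smooth manifolds [6] or on metric spaces with a coarse regularity property [7]. They too concern a fixed kernel, and their assumptions are on the unknown population. Moreover, a vertex with $\Delta$ expected neighbors is isolated with probability about $e^{-\Delta}$. A union bound over estimates that hold for the entire graph therefore stops at $b\approx\Delta$.

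In this paper we bound the error on new datasets by quantities read from the training graph alone (Theorems 2 and 3). The price of learning is $b/(P\gamma)$, whatever the distribution and however sparse the graph. With a constant eigengap, bounded degree ratio and balanced classes, a bounded-degree training graph can thus support a similarity whose description length is a small constant fraction of $P$. The rate is optimal (Theorem 4).

The bound is in terms of the normalized cut when the new dataset may be arbitrarily large. It is in terms of $J$ and a ratio of eigenvalues when the new dataset is somewhat smaller than the labelled one. We assume that the points are independent and that training and test data have the same distribution. We also add a regularization step to the clustering algorithm, since Section 4.3 shows that the guarantee is false for the unmodified algorithm. We do not address the computational cost of searching for the kernel.

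Our main tool (Theorem 1) is not specific to clustering. It places almost all of the training set inside a fresh dataset, and spreads it almost uniformly there. A spectral inequality satisfied by the training graph can then be averaged into one for the fresh graph. Section 2 presents the clustering algorithm, Section 3 constructs the coupling, and Section 4 combines them.

## 2 Spectral clustering with a restored eigengap

Throughout, $W$ is a symmetric nonnegative matrix, $D=\operatorname{diag}(W\mathbf 1)$ and $L(W)=D-W$. A partition into $R\ge2$ clusters is given by indicator vectors $e=(e_r)$, and $\Pi_e=\sum_r e_re_r^\top/(e_r^\top e_r)$ projects onto piecewise constant vectors. We measure error by the distance between partitions used in [1], truncated at one:
$$\ell(e,f)=\min\{1,\tfrac12\|\Pi_e-\Pi_f\|_F^2\}.$$
We write $\sigma_j(G)$ for the sum of the $j$ smallest eigenvalues of a symmetric matrix $G$. The letters $c,C$ denote positive absolute constants.

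### 2.1 Cost functions

Separation between clusters is measured by the cut, or by a soft version of it with parameter $\lambda>0$:
$$\operatorname{cut}(W,e)=\sum_r e_r^\top L(W)e_r,\qquad c_\lambda(W,e)=\sum_r\min_{y_r}\big\{y_r^\top L(W)y_r+\lambda\|y_r-e_r\|^2\big\}.$$
Clearly $c_\lambda\le\operatorname{cut}$, and $c_\lambda$ is nondecreasing in $\lambda$. The minimizers are $y_r=\lambda(L(W)+\lambda I)^{-1}e_r$. Since $\lambda(L(W)+\lambda I)^{-1}$ is a stochastic matrix, the rows of $(y_1,\dots,y_R)$ are probability vectors.

Lack of connectivity within clusters is measured by the *defect*
$$v_\lambda(W,e)=\min\{\operatorname{tr}V:\ V\succeq0\text{ diagonal},\ L(W)+V\succeq\lambda(I-\Pi_e)\}.$$
The defect vanishes if every cluster has algebraic connectivity at least $\lambda$. Both the cut and the defect are convex in $W$.

### 2.2 Clustering algorithm

The algorithm in Figure 1 uses no labels. It caps the degrees, finds the cheapest diagonal term that restores a target eigengap, and then proceeds as usual.

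> **Input:** similarity matrix $W$, degree cap $\Gamma$, target gap $\theta$.
>
> 1. Minimize $\operatorname{tr}V$ over diagonal $V\succeq0$ and symmetric $W'$, subject to $0\le W'\le W$ entrywise, $W'\mathbf 1\le\Gamma\mathbf 1$, and $\sigma_{R+1}(L(W')+V)\ge\theta$.
> 2. Let $U$ hold orthonormal eigenvectors for the $R$ smallest eigenvalues of $L(W')+V$.
> 3. Apply $K$-means with $R$ clusters to the rows of $U$.
>
> **Output:** partition $\hat e$.

*Figure 1: Regularized spectral clustering.*

Step 1 is a semidefinite program, because $\sigma_{R+1}$ is concave and semidefinite representable. If $(W,0)$ is feasible then it is optimal, and we recover the algorithm of [1] applied to $W$ with its diagonal padded to equalize the degrees. Each ingredient has a precedent: learned diagonal regularizers [16], degree reduction [17], and reweighting edges to increase eigenvalues or their sums [18, 19]. The following proposition adapts the familiar comparison of cut and eigengap [8, 9].

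**Proposition 1** *Let $(W',V)$ be the solution found in step 1. For every partition $e$ into $R$ clusters, each of size at least $m$,*
$$\ell(e,\hat e)\le16a,\qquad\text{where } a=\frac{c_\theta(W',e)+\operatorname{tr}V}{\theta m}.$$

**Proof** Let $G=L(W')+V$ have eigenvalues $0\le\nu_1\le\nu_2\le\cdots$, and put $\psi(x)=x/(x+\theta)$. We have
$$\theta\, e_r^\top\psi(G)e_r=\min_y\{y^\top Gy+\theta\|y-e_r\|^2\}.$$
Insert the minimizers of $c_\theta(W',e)$. Their rows are probability vectors, so $\sum_r y_r^\top Vy_r\le\operatorname{tr}V$. Hence $\operatorname{tr}\Pi_e\psi(G)\le a$.

We may assume $a\le1/4$. Ky Fan's principle gives $\sum_{j\le R}\psi(\nu_j)\le a$. Subadditivity of $\psi$ gives $\sum_{j\le R+1}\psi(\nu_j)\ge\psi(\theta)=1/2$. Thus $\psi(\nu_{R+1})\ge1/4$, and
$$\tfrac12\|\Pi_e-UU^\top\|_F^2=\operatorname{tr}\Pi_e(I-UU^\top)\le4a.$$
The $K$-means distortion of a partition $f$ equals $\frac12\|\Pi_f-UU^\top\|_F^2$, by [1, Theorem 1] with equal weights. As $\hat e$ minimizes it, the triangle inequality finishes the proof. ∎

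A constant-factor approximation to $K$-means changes only the constant 16.

### 2.3 Relation to normalized cuts

Let $W$ have $P$ rows and degrees between $d_{\min}>0$ and $d_{\max}$. Let $\mathcal L=D^{-1/2}L(W)D^{-1/2}$. Write $\gamma$ for its $(R+1)$-th smallest eigenvalue, $\sigma=\sigma_R(\mathcal L)$, and $\Pi$ for the projection onto its first $R$ eigenvectors. If $\Pi_0$ projects onto the span of the vectors $D^{1/2}e_r$, the normalized cut and the cost of [1] are
$$\mathrm{Ncut}=\operatorname{tr}\Pi_0\mathcal L,\qquad J=\tfrac12\|\Pi-\Pi_0\|_F^2=\operatorname{tr}\Pi_0(I-\Pi).$$

**Proposition 2** *We have $\gamma J\le\mathrm{Ncut}$, $\ \operatorname{cut}\le Pd_{\max}\mathrm{Ncut}$, and $c_\lambda\le Pd_{\max}(\sigma+\lambda J/d_{\min})$. If $0<\lambda\le\gamma d_{\min}/2$, then $v_\lambda\le Pd_{\max}\gamma J$.*

**Proof** The first claim follows from $\mathcal L\succeq\gamma(I-\Pi)$. The second follows from $e_r^\top De_r\le Pd_{\max}$, and so does the third on taking $y_r=D^{-1/2}\Pi D^{1/2}e_r$.

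For the last claim, $J$ is the sum of the squared sines of the principal angles, so $\|\Pi-\Pi_0\|_2^2\le J$. For every $f$,
$$d_{\min}\|(I-\Pi_e)f\|^2\le\|(I-\Pi_0)D^{1/2}f\|^2\le\frac2\gamma f^\top L(W)f+2J f^\top Df.$$
Therefore $V=\gamma JD$ is feasible in the definition of $v_\lambda$. ∎

## 3 Approximation of the training set by a fresh sample

Let $\mu$ be a probability measure on a standard Borel space. A learner that chooses among $e^B$ hypotheses can exploit events of probability about $e^{-B}$. Conditioning $\mu^P$ on such an event gives a law $Q$ with relative entropy $\mathrm{KL}(Q\|\mu^P)\le B$. In this section we describe all such laws.

### 3.1 A coupling

Marton's inequality [10] says that a sample from $Q$ differs from an independent one in $O(\sqrt{PB})$ points on average. That is too many here, since changing $t$ points can move a normalized eigenvalue by about $t/P$. If the independent sample has a slightly different size, the number of exceptional points no longer grows with $P$.

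**Theorem 1** *Let $\mathrm{KL}(Q\|\mu^P)\le B$ and $0<\varepsilon\le1/2$, and set $\tau=8B/\varepsilon+1$.*

*(a) If $M\ge(1+\varepsilon)P$, there are jointly distributed $S\sim Q$, $T\sim\mu^M$ and index sets $K\subseteq I\subseteq\{1,\dots,M\}$, with $|I|\le P$, that have the following properties. The points $(T_i)_{i\in K}$ form a sub-multiset of $S$, and $t=P-|K|$ satisfies $\mathbb E t\le\tau$. Almost surely, for all distinct $i_1,\dots,i_j$,*
$$(1-\varepsilon)^j\,\frac{\binom Pj}{\binom Mj}\ \le\ \Pr(i_1,\dots,i_j\in I\mid T)\ \le\ \Big(\frac{\lceil(1+\varepsilon)P\rceil}{M}\Big)^j.\tag{1}$$

*(b) If $M\le(1-\varepsilon)P$, there are jointly distributed $S\sim Q$ and $T\sim\mu^M$ such that $T$ becomes a sub-multiset of $S$ after removing $t$ points, with $\mathbb E t\le\tau$.*

**Proof** *Clipping one density.* Put $a=\varepsilon/4$. For a density $g$ with respect to $\mu$, let $g^0$ be $g$ clipped to $[1-a,1+a]$, and let $\tilde g=g^0+1-\int g^0d\mu$. Then $\tilde g$ is a density with values in $[1-\varepsilon/2,1+\varepsilon/2]$.

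The function $\varphi(u)=u\ln u-u+1$ is convex and nonnegative. Its tangents at $1\pm a$ show that $\varphi(u)\ge\ln(1+a)\,(|u-1|-a)_+$. Hence
$$\frac12\int|g-\tilde g|\,d\mu\le\int|g-g^0|\,d\mu\le\frac8\varepsilon\int g\ln g\,d\mu.\tag{2}$$

*Generating $S$.* Let $Z_1,Z_2,\dots$ be independent with law $\mu$, and let $\xi_1,\xi_2,\dots$ be independent uniform variables on $[0,1]$. At stage $p=1,\dots,P$, let $g_p$ be the conditional density under $Q$ of the $p$-th point given $S_1,\dots,S_{p-1}$. Read unused positions $l$ in order, and *accept* the first with $\xi_l\le\tilde g_p(Z_l)/(1+\varepsilon/2)$. Given the past, the accepted point $\tilde S_p$ has density $\tilde g_p$.

Set $S_p=\tilde S_p$ with probability $\min\{1,(g_p/\tilde g_p)(\tilde S_p)\}$. Otherwise *replace* it, drawing $S_p$ from the density proportional to $(g_p-\tilde g_p)_+$. Then $S_p$ has conditional density $g_p$, so $S\sim Q$. By (2) and the chain rule for relative entropy, the expected number of replacements is at most $8B/\varepsilon$.

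*Part (a).* Let $m=\lceil(1+\varepsilon)P\rceil\le\min\{M,2P\}$. Take an independent uniform permutation $\omega$ of $\{1,\dots,M\}$ and set $T_{\omega(l)}=Z_l$. Let $I$ be the image under $\omega$ of the accepted positions $l\le m$. Let $K$ be the image of those that were not replaced.

Given the past, each position read is accepted with probability $1/(1+\varepsilon/2)$. So $P-|I|$ is distributed as $(P-N)_+$, where $N$ is binomial with $\mathbb EN-P\ge\varepsilon P/3$ and $\operatorname{Var}N\le\varepsilon P$. The inequality $(x-s)_+\le x^2/(4s)$ gives $\mathbb E(P-N)_+\le1$. Thus $\mathbb Et\le\tau$.

The variables $T$, $\omega$ and $(\xi_l)$ are independent. The upper bound in (1) holds because $I\subseteq\omega(\{1,\dots,m\})$. The lower bound holds because every position $l\le P$ is read, and is accepted whenever $\xi_l\le1-\varepsilon$.

*Part (b).* Mark $\tilde S_p$ with probability $(1-\varepsilon/2)/\tilde g_p(\tilde S_p)$. Given the past, it is marked with probability $1-\varepsilon/2$, and if marked it has law $\mu$. The marked points are therefore independent draws from $\mu$, and their number $N$ is binomial and independent of their values. Let $T$ consist of the first $M$ of them, completed by independent draws if $N<M$. As above $\mathbb E(M-N)_+\le1$, and every marked point that was not replaced lies in $S$. ∎

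The chain rule argument is Marton's. Rejection sampling has been used to embed adaptive sequences with controlled conditional laws in larger independent samples [13, 14]. Exceptional sets of size proportional to an entropy deficit appear in Talagrand's control by several points [11], in its transport form [12], and in cryptographic presampling [15]. Theorem 1 combines a small exceptional set and a size ratio near one with the two-sided bound (1), which holds conditionally on the whole fresh sample. That bound lets us transfer properties, such as an eigengap, that are not preserved when points are added.

### 3.2 Two consequences

The first turns statements about all laws $Q$ into statements that hold with high probability.

**Proposition 3** *Let $\Phi$ be a bounded function on a set $\mathcal G$ of samples. Suppose that $x\le\mathbb E_Q\Phi$ for every $Q$ concentrated on $\mathcal G$ with $\mathrm{KL}(Q\|\mu^P)\le B$. Then $\mu^P\{S\in\mathcal G:\Phi(S)<x\}\le e^{-B}$.*

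**Proof** Otherwise, conditioning $\mu^P$ on this event gives such a $Q$ with $\mathbb E_Q\Phi<x$. ∎

For example, let $\Phi$ be any symmetric statistic that increases by between 0 and 1 when a point is added. With probability at least $1-2e^{-B}$, the value $\Phi(S)$ lies, up to $\tau$, between the expectations of $\Phi$ at sample sizes $\lfloor(1-\varepsilon)P\rfloor$ and $\lceil(1+\varepsilon)P\rceil$.

The second consequence limits the influence of the exceptional points. Write $\rho=M/P$. For $P\ge2$, the bounds (1) imply
$$\Pr(i,j\in I\mid T)\ge\rho^{-2}/8,\qquad\Pr(i_1,\dots,i_j\in I\mid T)\le(2/\rho)^j.\tag{3}$$

**Proposition 4** *In Theorem 1(a), fix $T$. Let $A$ be a symmetric $M\times M$ matrix with zero diagonal, entries in $[0,1]$ and row sums at most $2\rho$. Put $I_A=\{i\in I:\sum_{l\in I}A_{il}\le513\}$. Then $\Pr(i,j\in I_A\mid T)\ge\rho^{-2}/16$ for all $i\ne j$. Moreover, the unordered pairs in $I_A$ that are not contained in $K$ have total $A$-weight at most $513t$.*

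**Proof** By (3), the variable $\mathbf 1\{i,j\in I\}\sum_{l\in I\setminus\{i,j\}}A_{il}$ has conditional expectation at most $16\rho^{-2}$. It exceeds 512 with probability at most $\rho^{-2}/32$. The same holds with $i$ and $j$ exchanged, and subtracting both probabilities from $\rho^{-2}/8$ gives the first claim. The second holds because $|I\setminus K|\le t$. ∎

## 4 Learning from one dataset

Let $\mu$ be an arbitrary distribution on $\mathcal X\times\{1,\dots,R\}$. A dataset consists of independent draws from $\mu$, and its labels define its partition. The learner sees one dataset $S$ of $P>R$ points, whose smallest class has $P_{\min}$ points.

A *hypothesis* is a pair $h=(k,\lambda)$, where $k:\mathcal X^2\to[0,1]$ is symmetric and measurable and $0<\lambda\le1$. Fix in advance a countable set of hypotheses, with description lengths $b(h)$ satisfying $\sum_he^{-b(h)}\le1$. Call $h$ *admissible* if its similarity matrix $W$ on $S$ satisfies $W\mathbf 1\le\mathbf 1$. This only fixes the scale of $k$.

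On a new dataset of $M=\rho P$ points we run Figure 1 with $\Gamma=2\rho$ and $\theta=\rho\lambda/256$. Let $\mathrm{Err}_M(h)$ be the expected value of $\ell$ between its output and the true partition. The algorithm sees only the new similarity matrix. Each new dataset may therefore also be moved by its own transformation, provided that the transformation preserves $k$.

### 4.1 Generalization bound

**Theorem 2** *Let $0<\varepsilon\le1/2$ and $0<\delta<1$. With probability at least $1-\delta$, the following hold for all admissible $h$, with $B=b(h)+\ln(3R/\delta)$.*

*(a) For every $M\ge(1+\varepsilon)P$,*
$$\mathrm{Err}_M(h)\le C\,\frac{\operatorname{cut}(W,e)+v_\lambda(W,e)+B/\varepsilon}{\lambda P_{\min}}.$$

*(b) Suppose that $S$ consists of the first $P$ points of a labelled dataset $S^+$ of $P^+\le4P$ points, with matrix $W^+$ and partition $e^+$. Then for $(1+\varepsilon)P\le M\le(1-\varepsilon)P^+$, the term $\operatorname{cut}(W,e)$ may be replaced by $c_\lambda(W^+,e^+)$.*

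**Proof** *Class sizes.* Let $\pi_r$ be the probability of label $r$, and let $\pi=\min_r\pi_r$. If $P\pi<3\ln(3R/\delta)$, a Chernoff bound gives $P_{\min}\le18\ln(3R/\delta)$ with probability at least $1-\delta$, and the claims are trivial. Assume the contrary. Then, with probability at least $1-\delta/3$, the training class sizes satisfy $P_r\le2P\pi_r$ for all $r$. Fix $h$, and let $\mathcal G$ be the set of training sets that satisfy these inequalities and make $h$ admissible.

Let $T$ be a test set, with matrix $W_T$, partition $e_T$ and class sizes $M_r$. Call it *balanced* if $M_r\ge M\pi_r/2$ for all $r$. This fails with probability at most $\min\{1,Re^{-P\pi/8}\}\le16B/(P\pi)$.

Let $v^*(T)$ be the optimal value in step 1. Let $c^*(T)$ be the maximum of $c_\theta(W',e_T)$ over symmetric $0\le W'\le W_T$ with row sums at most $2\rho$. Proposition 1 gives
$$\mathrm{Err}_M(h)\le\frac{C}{\lambda P\pi}\Big(\rho^{-2}\,\mathbb E[v^*(T);\,T\text{ balanced}]+\rho^{-2}\,\mathbb E c^*(T)+B\Big).\tag{4}$$

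Let $Q$ be any law concentrated on $\mathcal G$ with $\mathrm{KL}(Q\|\mu^P)\le B$. Couple $S\sim Q$ with $T$ by Theorem 1(a).

*The eigengap.* Fix a balanced $T$. Put $A_{ij}=\rho/M_r$ if $i\ne j$ both have label $r$, and $A_{ij}=0$ otherwise. Then $L(A)=\rho(I-\Pi_{e_T})$. The row sums of $A$ are at most $\rho$, and within class $r$ its entries are at most $2/(P\pi_r)\le\min\{1,4/P_r\}$. By Proposition 4, for every $f\in\mathbb R^M$,
$$\frac1{16\rho}f^\top(I-\Pi_{e_T})f\le\mathbb E\Big[\sum_{\{i,j\}\subseteq I_A}A_{ij}(f_i-f_j)^2\ \Big|\ T\Big].\tag{5}$$

Define $g\in\mathbb R^P$ by copying $f$ to the points of $S$ matched with $K$, and setting $g=0$ on the other $t$ points. Let $V_S$ attain $v_\lambda(W,e)$. In the sum in (5), the pairs contained in $K$ contribute at most
$$4g^\top(I-\Pi_e)g\le\frac4\lambda\, g^\top(L(W)+V_S)g.$$
Let $W_K$ be $W_T$ with its diagonal and all entries outside $K\times K$ set to zero. The unmatched training points have degrees at most one. Hence $g^\top L(W)g$ equals $f^\top L(W_K)f$ plus a nonnegative diagonal form of trace at most $t$.

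For the remaining pairs, use $(f_i-f_j)^2\le2f_i^2+2f_j^2$. By Proposition 4 they contribute at most a diagonal form of trace $4\cdot513t$. Since $\lambda\le1$, the sum in (5) is at most
$$\frac4\lambda f^\top(L(W_K)+V_1)f,$$
where $V_1\succeq0$ is diagonal, does not depend on $f$, and has trace at most $v_\lambda(W,e)+514t$.

Now average over the coupling, setting
$$W'=\frac{\rho^2}4\,\mathbb E[W_K\mid T],\qquad V=\frac{\rho^2}4\,\mathbb E[V_1\mid T].$$
By (3) for pairs, $0\le W'\le W_T$. Row $i$ of $W_K$ sums to at most $\mathbf 1\{i\in I\}$, so the row sums of $W'$ are at most $\rho/2$. Multiplying (5) by $\lambda\rho^2/16$ gives $L(W')+V\succeq\theta(I-\Pi_{e_T})$. Thus $(W',V)$ is feasible in step 1, and
$$\rho^{-2}\,\mathbb E[v^*(T);\,T\text{ balanced}]\le\mathbb E_Q\,v_\lambda(W,e)+514\tau.\tag{6}$$

*The cut.* Fix $T$ and a matrix $W'$ attaining $c^*(T)$. Let $A$ keep only the entries of $W'$ that join different classes. Proposition 4 gives
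$$\frac{\operatorname{cut}(W',e_T)}{16\rho^2}\le\mathbb E\Big[\sum_{i,j\in I_A}A_{ij}\ \Big|\ T\Big]\le\mathbb E[\operatorname{cut}(W,e)+1026t\mid T].$$
As $c_\theta\le\operatorname{cut}$, we obtain
$$\rho^{-2}\,\mathbb Ec^*(T)\le16\big(\mathbb E_Q\operatorname{cut}(W,e)+1026\tau\big).\tag{7}$$

*The soft cut.* In case (b), let $Q^+$ be any law with $\mathrm{KL}(Q^+\|\mu^{P^+})\le B$, and couple $S^+\sim Q^+$ with $T$ by Theorem 1(b). Copy the rows of the minimizer of $c_\lambda(W^+,e^+)$ to the matched points of $T$. Give the $t$ unmatched points their indicator rows. Any two rows are at squared distance at most 2, and the pairs touching unmatched points have $W'$-weight at most $2\rho t\le8t$. Since $\theta\le\lambda$ and $\rho\ge1$,
$$\rho^{-2}\,\mathbb Ec^*(T)\le\mathbb E_{Q^+}c_\lambda(W^+,e^+)+16\tau.\tag{8}$$

*Conclusion.* The left sides of (6), (7) and (8) do not depend on $Q$ or $Q^+$, and the right sides do not depend on $M$. Take suprema over $M$ and apply Proposition 3 three times. Outside an event of probability $3e^{-B}$, if $S\in\mathcal G$, all three inequalities hold with observed training values in place of expectations. Summed over $h$, these probabilities are at most $\delta/R\le\delta/2$. Substitute in (4) and use $P_{\min}\le2P\pi$. ∎

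### 4.2 Learning algorithm

The learner can minimize the bound of Theorem 2, or choose a kernel by any other method, including that of [1], and evaluate the bound afterwards. We now express the bound in the quantities of Section 2.3.

Fix a countable set of kernels with values in $[0,1]$, unit diagonal, and $\sum_ke^{-b(k)}\le1$. Let $\eta=d_{\max}/d_{\min}$ on $S$, and let $\hat\pi=P_{\min}/P$. With a kernel $k$ for which $\gamma>0$, associate the hypothesis $(2^{-i}k,\,2^{-j})$. Here $2^i$ is the smallest power of two that is at least $d_{\max}$, and $2^{-j}$ is the largest that is at most $2^{-i}\gamma d_{\min}/2$.

**Theorem 3** *Let $0<\varepsilon\le1/2$. With probability at least $1-\delta$, for all such $k$ and all $M\ge(1+\varepsilon)P$, with $B=b(k)+\ln(P/\delta)$,*
$$\mathrm{Err}_M\le\frac{C\eta}{\hat\pi\gamma}\Big(\mathrm{Ncut}+\frac B{\varepsilon P}\Big).$$
*In the setting of Theorem 2(b), and for $M$ in its range, we also have*
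$$\mathrm{Err}_M\le\frac{C\eta^+}{\hat\pi}\Big(J+J^++\frac{\sigma^+}\gamma+\frac B{\varepsilon P\gamma}\Big).$$
*Here $J^+$ and $\sigma^+$ are computed on $S^+$, and $\eta^+$ is the ratio of the largest to the smallest degree occurring in the two graphs.*

**Proof** Give $(2^{-i}k,2^{-j})$ the length $b(k)+2\ln((i+2)(j+2))$, for $i,j\ge0$. The associated hypothesis is admissible, and $\gamma/(8\eta)\le\lambda\le1$. If $\lambda<1/P$, both claims are trivial. Otherwise $i,j\le\log_2(2P)$, so the quantity $B$ of Theorem 2 is at most a constant multiple of the present one.

Proposition 2 applied to $2^{-i}W$ gives $\operatorname{cut}\le P\cdot\mathrm{Ncut}$ and $v_\lambda\le P\gamma J\le P\cdot\mathrm{Ncut}$. Applied to $2^{-i}W^+$, together with $2^i\lambda\ge\gamma d_{\min}/4$, it gives $c_\lambda/\lambda\le4P\eta^+(4\sigma^+/\gamma+J^+)$. Substitute in Theorem 2. ∎

Consider the diagonally scaled Gaussian kernels of [1] on $F$ features. If $s$ scales are nonzero and each is stored in $q$ bits, we may take $b(k)=s\ln(2^{q+1}F)+\ln2$. For fixed $\varepsilon,\delta,\eta$ and $\hat\pi$, the price of learning is then
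$$O\Big(\frac{s(q+\log F)+\log P}{P\gamma}\Big).$$
Unused features enter only through $\log F$, and they may depend on the relevant ones in any way.

### 4.3 Lower bounds

Some modification of spectral clustering is necessary, even for a fixed kernel. Take two equally likely groups, with similarity one inside each and a tiny positive similarity between them. Add an outlier of probability $1/P$ that is similar only to itself. With constant probability the training set has no outlier, and then $J=0$, $\gamma=1$ and the normalized cut is negligible. A larger test set contains an outlier with probability at least $1-1/e$. The unmodified algorithm then separates the outliers from everything else, which gives constant error.

The next theorem shows that no other modification can improve the rate.

**Theorem 4** *Let $b\ge C$ and $b/P\le\lambda\le1/800$. There are a distribution with $R=2$ and a set of at most $e^b$ kernels with the following property. With probability at least $1/2$, we have $P_{\min}\ge P/8$ and some $(k,\lambda)$ is admissible with $\operatorname{cut}=v_\lambda=0$ on the training set. Yet for every $M\ge2$, any algorithm that sees only the matrix of $k$ on a new dataset has expected error at least $cb/(\lambda P)$.*

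**Proof** Let $n=\lfloor b/22\rfloor$ and $N=\lfloor n/(80\lambda)\rfloor$, so that $10n\le N\le P/4$. Put $\beta=N/P$. Class $r$ consists of a *main* atom of mass $1/2-\beta$ and $N$ *side* atoms $(r,u)$, each of mass $1/P$.

A kernel is specified by choosing, for each $r$, two disjoint $n$-subsets $\Theta_{r1},\Theta_{r2}$ of $\{1,\dots,10n\}$. There are at most $3^{20n}\le e^b$ choices. Its nonzero values are:

- $1/(2P)$ between main points of the same class;
- $1/(4N)$ between side points of the same class;
- $1/(2P)$ between $(r,u)$ and the main points of class $s$, when $u\in\Theta_{rs}$.

*Training.* Each side atom is missed with probability between $1/4$ and $1/e$, and these events are negatively correlated. By Chebyshev's inequality, with probability at least $1/2$ both classes have the following properties. There are at least $P/8$ main points and between $N/2$ and $2N$ side points. Among the first $10n$ side atoms, at least $n$ are hit and at least $n$ are missed. Choose $\Theta_{rr}$ among the former and $\Theta_{r,3-r}$ among the latter. The resulting kernel is admissible and has zero cut.

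Consider a vector $f$ on one class, with mean $a$ on the main points and mean $a'$ on the side points. Let
$$X_1=\sum_{\text{main}}(f-a)^2,\qquad X_2=\sum_{\text{side}}(f-a')^2,\qquad X_3=\sum_{\text{side},\ u\in\Theta_{rr}}(f-a)^2.$$
Then $f^\top L(W)f\ge(X_1+X_2+X_3)/16$ and $n(a-a')^2\le2(X_2+X_3)$. Consequently
$$\sum(f-a)^2\le X_1+X_2+2N(a-a')^2\le\frac{80N}n f^\top L(W)f,$$
and so $v_\lambda=0$.

*Testing.* Exchange the side atoms of the two classes by a bijection that matches $\Theta_{1s}$ with $\Theta_{2s}$ for $s=1,2$. This preserves the kernel and the law of the unlabelled points. So $(W_T,e_T)$ has the same law as $(W_T,e')$, where $e'$ exchanges the labels of the side points. Since $\ell(e_T,e')\le2\ell(e_T,\hat e)+2\ell(e',\hat e)$, every algorithm has expected error at least $\mathbb E\,\ell(e_T,e')/4$.

On a main point and a side point of class 1, the matrices $\Pi_{e_T}$ and $\Pi_{e'}$ differ by at least $1/M$. Hence
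$$\mathbb E\,\ell(e_T,e')\ge(1-1/M)(1/2-\beta)\beta\ge\beta/8.$$
Finally, $\beta\ge cb/(\lambda P)$. ∎

The example also applies to Theorem 3. Append an independent continuous coordinate to make the points distinct, and put ones on the diagonal of the kernel. Then $\eta\le2$, $\mathrm{Ncut}=0$ and $\gamma\ge\lambda/2$, while the error is at least $cb/(P\gamma)$.

## 5 Conclusion

We have shown that one labelled sample can certify a learned similarity for regularized spectral clustering on new samples from the same distribution. The price of learning is the description length divided by the number of points and the eigengap. This rate is optimal, and it requires neither dense graphs nor geometric assumptions. The underlying reason is Theorem 1: overfitting can plant only a few points, and can only slightly tilt the choice of the others.

We have not optimized the constants, and the regularization step is a semidefinite program. It remains open whether a few power iterations with a simple reweighting rule can achieve the same guarantee.
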